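# THE LENGTH OF A REFUTATION IN PLANAR OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A suboptimal transport plan with full support can be refuted by a four-edge cycle. A sparse plan may need a much longer one. We determine how the required length depends on the optimality gap in the plane. For squared Euclidean cost, every plan with normalized gap at least ε has a refutation with O(1/(ε log²(1/ε))) edges, and this order is attained. Equivalently, the worst gap of a planar k-cyclically monotone plan is Θ(1/(k log² k)). This lies strictly between the 1/k² of the classical rotation example and the 1/k of the standard cycle-cutting argument. The upper bound holds in a stronger form: one simultaneous application of short cycles brings any plan within this distance of the optimal value. The same rate holds on every closed surface, and for the cost |x−y|ᵖ we find the full crossover to the rate 1/k below p = 2. The main tool is a sharp geometric inequality: planar points z₀,…,z_N with |zᵢ−zⱼ|² ≥ |i−j| have diameter Ω(√N log N). It also shows that the known distortion O(1/(2θ−1)) for embedding the θ-snowflake of the line in the plane is optimal.

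## 1 INTRODUCTION

A transport plan can be wrong by a large amount, and it can be wrong for a short reason. The first property is measured by its optimality gap. The second is measured by the length of its shortest improving cycle.

Network-flow theory guarantees an improving cycle whenever the gap is positive (Ahuja et al., 1993). Anonymous (2027) calls the least number of edges in such a cycle the *refutation size*. That paper shows that it equals four for suboptimal plans with full support, and that some four-cycle has unit margin at least half the gap. It leaves the refutation size of sparse plans open. Without full support, the gap is the natural remaining source of control:

> *If a candidate plan is known only to be ε-suboptimal, how long can its shortest refutation be?*

The question concerns permutations, which are as sparse as plans can be. It also concerns algorithms whose guarantee is the absence of short improving cycles, such as cycle-based local search (Jiang et al., 2026) and reflow with minibatch transport (Chambolle & Hertrich, 2026). For quadratic cost on the line, four edges always suffice. In the plane, small rotations force length of order ε^(−1/2), while cutting long cycles into equal pieces gives O(1/ε). Neither order is the correct one. Section 6 reviews earlier work.

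**Three contributions.** **(1) The sharp planar law.** The worst-case refutation size is Θ(1/(ε log²(1/ε))). The same length is necessary and sufficient for a simultaneous batch of cycles to recover half of the gap, even when the candidate has full support.

**(2) An ordered packing inequality.** Comparing areas shows that points with |zᵢ−zⱼ|² ≥ |i−j| have diameter Ω(√N). We gain a factor log N, which is best possible. This yields sharp bounds for snowflake embeddings and for critical values of planar functions.

**(3) The dependence on the cost.** We obtain matching bounds for all powers p > 1, uniformly across the transition at p = 2, and for squared geodesic distance on closed surfaces.

All proofs are in Appendix A.

## 2 PROBLEM SETUP AND REFUTATION PROFILE

Let μ and ν be probability measures on finitely many sources xᵢ and targets yⱼ, and let Cᵢⱼ = c(xᵢ,yⱼ). A *candidate* is a coupling γ of μ and ν. Its *gap* is Δ(γ) = ⟨C,γ⟩ − P\*, where P\* is the optimal cost. We measure gaps against the largest cross difference,

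$$r(C)=\max_{i,i',j,j'}|C_{ij}+C_{i'j'}-C_{ij'}-C_{i'j}|.$$

For squared Euclidean cost, r(C) = 2 max |⟨xᵢ−xᵢ′, yⱼ−yⱼ′⟩|. This is at most twice the product of the diameters of the two supports.

A *cycle* Q of *order* |Q| = s is a cyclic list of cells (i₁,j₁),…,(i_s,j_s) in the support of γ, with distinct rows and distinct columns. Its circulation is

$$D_Q=\sum_{t=1}^{s}\big(e_{i_{t+1}j_t}-e_{i_tj_t}\big),$$

and its *margin* is −⟨C,D_Q⟩. A cycle of order s ≥ 2 has 2s edges. A cycle of order one has D_Q = 0.

**Definition 1 (Refutation size; Anonymous, 2027).** ℓ₀⁻(γ) is the least number of edges in a cycle of positive margin, or +∞ if there is none. We call γ *k-stable* if ℓ₀⁻(γ) > 2k. This is the discrete form of k-cyclical monotonicity.

**Definition 2 (Batch gain).** A *k-batch* assigns weights λ_Q ≥ 0 to cycles of order at most k, so that the cycles containing any cell (i,j) have total weight at most γᵢⱼ. Then γ + Σλ_Q D_Q is feasible. We write G_k(γ) for the largest cost decrease achieved by a k-batch.

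Thus G_k(γ) = 0 exactly when γ is k-stable. For a cost c on X×Y, taking suprema over all finite instances defines

$$\Lambda_k(c)=\sup\{\Delta(\gamma):\gamma\text{ is }k\text{-stable}\}\ \le\ \overline\Lambda_k(c)=\sup_\gamma\,[\Delta(\gamma)-G_k(\gamma)].$$

Throughout, k ≥ 2 and logarithms are natural. The symbols ≲ and ≍ hide constants independent of k.

## 3 PLANAR REFUTATION COMPLEXITY

### 3.1 The main result

**Theorem 3 (Sharp planar law).** *There is an absolute constant A such that the following hold for squared Euclidean cost and every k ≥ 2.*

1. *If the sources lie in a two-dimensional affine plane, every candidate satisfies*
$$G_k(\gamma)\ \ge\ \Delta(\gamma)-\frac{A\,r(C)}{k\log^2k}.\tag{1}$$
*If γ is a permutation between uniform measures, this gain is achieved by vertex-disjoint cycles that produce another permutation.*

2. *Some planar instance with O(k) equally weighted points per side has a k-stable permutation γ with*
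$$\Delta(\gamma)\ \ge\ \frac{r(C)}{A\,k\log^2k}\ >\ 0.\tag{2}$$

Part 1 has no dependence on the number of points, their weights, or the support of the candidate. The targets may lie in any dimension.

**Corollary 4 (Refutation size versus gap).** *Consider planar quadratic instances and candidates with Δ ≥ ε r(C) > 0. As ε → 0, each of the following has order 1/(ε log²(1/ε)):*

1. *the largest possible value of ℓ₀⁻;*
2. *the least k that guarantees G_k ≥ Δ/2;*
3. *the least k that guarantees G_k ≥ Δ/2 for full-support candidates.*

### 3.2 Where to cut a long cycle

For pairs (x₀,y₀),…,(x_k,y_k) in X×Y, let

$$\sigma_{st}=c(x_s,y_t)+c(x_t,y_s)-c(x_s,y_s)-c(x_t,y_t)$$

be the price of exchanging two targets. Define

$$\kappa_k(c)=\sup\ \min_{0\le s<t\le k}\frac{\sigma_{st}}{t-s},\tag{3}$$

with the supremum over all such sequences. A constant sequence shows that κ_k ≥ 0.

**Proposition 5 (Adaptive cutting).** *Every candidate satisfies Δ − G_k ≤ κ_k(c).*

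One exchange detaches t−s cells from a long cycle at price σ_st. Always choosing (s,t) = (0,k) gives the standard bound r(C)/k. To improve on it, we must find a cut that is cheaper per detached cell.

For quadratic cost, σ_st = 2⟨x_t−x_s, y_t−y_s⟩ ≤ ½|z_t−z_s|², where z_t = x_t+y_t. If every cut is expensive, the points z_t therefore separate at least as fast as a multiple of √|t−s|.

### 3.3 Ordered packings

**Theorem 6 (Ordered packing inequality).** *Let N ≥ 1, and let z₀,…,z_N ∈ ℝ² satisfy |zᵢ−zⱼ|² ≥ |i−j| for all i,j. Then*

$$\operatorname{diam}\{z_0,\dots,z_N\}\ \ge\ 10^{-4}\sqrt N\,\log(2N).\tag{4}$$

The proof assigns a region of the plane to each interval of indices. Let a_l be the least area per index at spatial scale 2ˡ. By isoperimetry, regions at scale 2ʲ require surrounding space of order √aⱼ per index. These requirements add over scales, so a_l ≳ Σ_{j<l} √aⱼ, and hence a_l ≳ l².

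The difficulty is that consecutive index intervals are not separated. We handle it with a Kantorovich-type potential whose gradient vanishes linearly near the points. This ensures that each location is charged a bounded total amount over all scales.

### 3.4 A matching construction

Let d_N be the cyclic distance on ℤ/Nℤ. Put M_q(k) = min{log k, 1/(2−q)}, with M₂(k) = log k.

**Proposition 7 (Polygons without cheap shortcuts).** *Let 1 < q ≤ 2 and k ≥ 2. There is a closed polygon (xᵢ), i ∈ ℤ/Nℤ, in ℤ² with unit steps such that*

$$2k\le N\le Kk,\qquad d_N(i,j)\le K|x_i-x_j|^q,\qquad (\operatorname{diam}\{x_i\})^q\le Kk\,M_q(k)^2.\tag{5}$$

*Here K ≥ 1 depends only on q and is bounded when q stays away from 1.*

The polygon is a closed Hilbert curve with a corridor inserted at every scale. For q = 2, its first k+1 vertices, scaled by √K, show that Theorem 6 is sharp.

To obtain a hard candidate, we place one target slightly past the midpoint of each edge and assign it to the vertex behind it. Moving every target to the next vertex lowers the cost. A short cycle must take a shortcut, which costs at least as much as its forward moves save.

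## 4 OTHER COSTS AND SURFACES

**Theorem 8 (Power costs and surfaces).**

1. *Let c_p(x,y) = |x−y|ᵖ on the unit disc. Uniformly for k ≥ 2 and p in any compact subset of (1,∞),*
$$\Lambda_k(c_p)\asymp\overline\Lambda_k(c_p)\asymp\frac1k\Big((2-p)_++\frac1{\log k}\Big)^2.\tag{6}$$

2. *For squared geodesic distance on a closed smooth Riemannian surface, both quantities have order 1/(k log² k). The constants depend on the surface.*

For each fixed p < 2, the standard rate 1/k is therefore correct. The logarithmic improvement persists until log k is about 1/(2−p), and then it saturates. The proof also gives the upper bound O(1/(k log² k)) for every cost that is uniformly Lipschitz and semiconcave in a source variable ranging over a disc, with an arbitrary target space.

## 5 TWO GEOMETRIC CONSEQUENCES

**Corollary 9.**

1. *For ½ < θ ≤ 1, every embedding of (ℝ, |s−t|^θ) into the Euclidean plane has distortion Ω(1/(2θ−1)).*
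2. *For 0 < ε < ½, a function on the unit disc with 1-Lipschitz gradient has O(1/(ε log²(1/ε))) critical values that are pairwise at least ε apart. This order is attained.*

Naor & Ren (2026, Remark 10) record O(1/(2θ−1)) as the best known upper bound in part 1, and note that the distortion must diverge as θ ↓ ½. Part 1 shows that this upper bound has the correct order. Part 2 sharpens the O(1/ε) bound of the quantitative Sard theorem (Yomdin, 1983) at the borderline smoothness in two variables.

## 6 RELATED WORK

**Short cycles and near-optimality.** Refutation size, the quantity r(C), and the four-cycle results for full support are taken from Anonymous (2027). Cutting long augmentations into short ones at a loss of order 1/k is standard in matching theory; see, for example, Pettie & Sanders (2004). Rotation by π/k is k-cyclically monotone (Asplund, 1970; Bartz et al., 2007), which gives a gap of order 1/k². Jiang et al. (2026) give sufficient conditions under which pairwise stability implies exact optimality. Chambolle & Hertrich (2026) prove that limit points of reflow with minibatch size k are k-cyclically monotone. We know of no earlier determination of the worst planar gap.

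**Critical curves and embeddings.** Besicovitch & Schoenberg (1961), following Ville, showed that every plane Jordan arc has inscribed polygons whose squared side lengths have arbitrarily small sum. This excludes arcs with |z(s)−z(t)|² ≥ |s−t| and is the qualitative ancestor of Theorem 6. Kapovich (2026) excludes the critical exponent for sequences with two-sided power bounds. Theorem 6 gives the sharp rate and assumes neither continuity nor an upper bound on distances. Proposition 7 adapts the Hilbert and Moore curves, in the spirit of Whitney's (1935) arc of critical points.

**Tools.** The substitution z = x+y is due to Minty (1962), and McCann et al. (2012) use it for general costs. Bădoiu et al. (2006) accumulate area across scales through the Brunn–Minkowski inequality to study planar embeddings of ultrametrics. That is the closest precedent for our isoperimetric recursion. Their clusters are separated at each scale. Index intervals are not, and the potential in Appendix A.1 replaces this separation.

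## 7 DISCUSSION: WHAT THE GAP ADDS TO THE PROFILE

**Full support gives a short refutation but no short repair.** Mixing a hard permutation with a little of the product coupling reduces its refutation size to four. By Corollary 4, this does not shorten the cycles needed to recover half of the gap in one batch.

**The asymmetry can point the other way.** In the plane, a near-optimal candidate has positive verification width at most two, because the full coordinate block is exact. Negative evidence has unbounded size, and Corollary 4 gives its exact growth.

**Continuous plans.** Let γ be a compactly supported k-cyclically monotone plan for a continuous cost. Approximate it weakly by finitely supported plans inside its support. These plans are k-stable, and both their costs and their optimal values converge (Villani, 2009, Theorem 5.20). Our upper bounds on the gap therefore apply to γ. In particular, they cover the reflow limits above when the marginals are planar and compactly supported.

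## 8 LIMITATIONS AND CONCLUSION

**Limitations.** Our constants are large, and we claim no numerical advantage over r(C)/k at practical values of k. The batch in Theorem 3 is built from an optimal plan, so the result concerns the existence of evidence and does not give a faster solver. The hard marginals depend on k, and regular marginals may allow shorter refutations. The logarithmic gain in Theorem 6 fails in ℝ³, where the ½-snowflake of an interval embeds with bounded distortion (Assouad, 1983).

**Conclusion.** In the plane, a normalized gap ε guarantees a refutation of length O(1/(ε log²(1/ε))), and no smaller order can be guaranteed. The squared logarithm measures the extra area needed to pack a sequence that separates at square-root speed at every scale.

## A PROOFS

### A.1 Proof of Theorem 6

Let D be the diameter. Since D ≥ |z₀−z_N| ≥ √N, we may assume log(2N) > 10⁴. Put m = ⌊log₄(N/2)⌋. Then m ≥ ½ log(2N) and N/8 < 4ᵐ ≤ N/2. We write |E| for the area of E.

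**Step 1: a potential.** For x ∈ ℝ², define

$$\rho(x)=\min_i|x-z_i|,\qquad f(x)=\min_i\big(i+4|x-z_i|^2\big).$$

Let i₀ index a point nearest to x. For every i,

$$i_0-i\le|z_i-z_{i_0}|^2\le2|x-z_i|^2+2\rho(x)^2.$$

If i attains the minimum defining f(x), it follows that

$$i_0+2|x-z_i|^2-2\rho(x)^2\ \le\ f(x)\ \le\ i_0+4\rho(x)^2.$$

In particular, |x−zᵢ| ≤ √3 ρ(x). The function f is locally Lipschitz, and where it is differentiable its gradient is 8(x−zᵢ). Hence

$$|f(x)-i_0|\le4\rho(x)^2,\qquad|\nabla f|\le14\rho\quad\text{a.e.}\tag{7}$$

**Step 2: regions.** For t ∈ ℝ and r > 0, let

$$E(t,r)=\{|f-t|\le r^2,\ \rho\le r\},\qquad F(t,r)=\{|f-t|\le2r^2,\ \rho\le2r\}.$$

For 1 ≤ j ≤ m, set

$$a_j=\inf\{4^{-j}|E(t,2^j)|:\ 4^j\le t\le N-4^j\}.$$

The open discs of radius ½ about the zᵢ are disjoint. On the i-th disc, (7) gives |f−i| ≤ 1. For 4 ≤ t ≤ N−4, at least six indices satisfy |i−t| ≤ 3, and their discs lie in E(t,2). Thus a₁ ≥ 3π/8 > 1.

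**Step 3: isoperimetry at one scale.** Let φ(s) = min{1, (2−s)₊} and

$$u=\min\{\varphi(|f-t|/r^2),\ \varphi(\rho/r)\}.$$

The function u is Lipschitz, equals 1 on E(t,r), and vanishes outside the compact set F(t,r). By (7), the first entry of the minimum has gradient at most 14ρ/r² almost everywhere. The second entry has zero gradient where ρ < r, and gradient at most 1/r ≤ ρ/r² elsewhere. So |∇u| ≤ 14ρ/r² almost everywhere.

The planar Sobolev inequality 2√π ‖u‖₂ ≤ ‖∇u‖₁, together with 14/(2√π) < 4, gives

$$|E(t,r)|^{1/2}\ \le\ \frac4{r^2}\int_{F(t,r)}\rho\,dx.\tag{8}$$

**Step 4: summing over scales.** Fix 2 ≤ l ≤ m, R = 2ˡ, and T ∈ [R², N−R²]. Let r = 2ʲ with 1 ≤ j < l, and let |t−T| ≤ R²/2. Then t ∈ [r², N−r²], so the left side of (8) is at least r√aⱼ. Also F(t,r) ⊂ E(T,R), because 2r² ≤ R²/2 and 2r ≤ R.

Integrate (8) over these t, which form an interval of length R². A given x lies in F(t,r) for a set of t of length at most 4r², and only if ρ(x) ≤ 2r. After dividing by r, we obtain

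$$R^2\sqrt{a_j}\ \le\ 16\int_{E(T,R)}\frac{\rho}{2^j}\,\mathbf 1_{\{\rho\le2^{j+1}\}}\,dx.$$

For each x, the nonzero integrands form a geometric sequence in j with ratio ½ and first term at most 2. Their sum is at most 4. Summing over j and taking the infimum over T yields

$$a_l\ \ge\ \frac1{64}\sum_{j=1}^{l-1}\sqrt{a_j}.\tag{9}$$

**Step 5: conclusion.** We claim that a_l ≥ (l/256)². This holds for l = 1. For l ≥ 2, induction and (9) give

$$a_l\ge\frac{l(l-1)}{2\cdot64\cdot256}\ge\frac{l^2}{256^2}.$$

The set E(N/2, 2ᵐ) lies in the disc of radius D+2ᵐ ≤ 2D about z₀. Therefore

$$4\pi D^2\ \ge\ 4^ma_m\ \ge\ \frac N8\cdot\frac{\log^2(2N)}{512^2}.$$

Since 512√(32π) < 10⁴, this proves (4). ∎

We will use a rescaled form. If z₀,…,z_N ∈ ℝ² have diameter at most D and satisfy |z_s−z_t|² ≥ β|s−t|, then

$$\beta\ \le\ \frac{10^8D^2}{N\log^2(2N)}.\tag{10}$$

### A.2 Proof of Proposition 5

Write κ = κ_k(c). We first show that the cells of any cycle Q can be partitioned into cycles of order at most k whose total margin is at least margin(Q) − κ|Q|.

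Use induction on |Q|. If |Q| ≤ k, there is nothing to prove. Otherwise label the cells of Q as (x_t,y_t), with t taken modulo |Q|. Apply (3) to the k+1 *added* pairs (x_{t+1},y_t), 0 ≤ t ≤ k. This gives 0 ≤ s < t ≤ k with

$$c(x_{s+1},y_t)+c(x_{t+1},y_s)-c(x_{s+1},y_s)-c(x_{t+1},y_t)\le\kappa(t-s).\tag{11}$$

Let Q′ consist of the cells s+1,…,t. Let Q″ consist of the other cells in cyclic order. Then 1 ≤ |Q′| ≤ k, and Q″ is nonempty. The two cycles together remove the same cells as Q. They add the same pairs, except that (x_{s+1},y_s) and (x_{t+1},y_t) are replaced by (x_{s+1},y_t) and (x_{t+1},y_s). By (11), the total margin falls by at most κ|Q′|. Applying the induction hypothesis to Q″ proves the claim.

Now let γ\* be optimal. Flow decomposition gives γ\*−γ = Σλ_Q D_Q with λ_Q ≥ 0, where the cycles containing (i,j) have total weight (γᵢⱼ−γ\*ᵢⱼ)₊ ≤ γᵢⱼ. Hence

$$\sum_Q\lambda_Q|Q|\le1,\qquad\sum_Q\lambda_Q\operatorname{margin}(Q)=\Delta.$$

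Partition each Q as above, and give each piece the weight λ_Q. The mass removed from each cell is unchanged. The result is a k-batch with gain at least Δ−κ.

If γ is a permutation on n equally weighted points, take γ\* to be a permutation as well. The cycles Q are then vertex-disjoint with weight 1/n, and so are their pieces. ∎

### A.3 Proof of Proposition 7

**Construction.** Define

$$g_j=\lceil4^{j/q}\rceil,\qquad S_0=n_0=1,\qquad S_{j+1}=2S_j+g_j,\qquad n_{j+1}=4n_j+3g_j.$$

We build a lattice path Hⱼ in [0,Sⱼ]² from (0,0) to (Sⱼ,0), with nⱼ unit steps. The path H₀ is a single step.

Given Hⱼ, write S = Sⱼ, T = S+gⱼ and W = 2S+gⱼ. Place a congruent copy of Hⱼ in each of four squares, with entry and exit corners as follows.

| Square | Copy used for Hⱼ₊₁ | Copy used for the closed polygon Pⱼ |
|---|---|---|
| [0,S]×[0,S] | (0,0) → (0,S) | (S,0) → (S,S) |
| [0,S]×[T,W] | (0,T) → (S,T) | (S,T) → (S,W) |
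| [T,W]×[T,W] | (T,T) → (W,T) | (T,W) → (T,T) |
| [T,W]×[0,S] | (W,S) → (W,0) | (T,S) → (T,0) |

Join each exit to the next entry by a straight *connector* of gⱼ steps. For Pⱼ, also join the last exit to the first entry. We call the copies and the connectors *pieces*.

**Sizes.** Since gᵢ ≤ 2·4^(i/q), solving the recursions gives

$$4^j\le n_j\le B4^j,\qquad B=1+\tfrac32\sum_{i\ge0}4^{-i(1-1/q)},$$

$$S_j\le2^j+4^{j/q}\sum_{l=1}^j2^{-l(2/q-1)}\ \lesssim\ 4^{j/q}\min\Big\{j+1,\frac1{2-q}\Big\}.\tag{12}$$

Also S₀ = 1, and Sⱼ ≥ gⱼ₋₁ for j ≥ 1. Hence min{Sⱼ,gⱼ}^q ≥ 4^(j−1), and

$$n_{j+1}\le16B\min\{S_j,g_j\}^q.\tag{13}$$

**Distance from an endpoint.** Suppose a vertex v of Hⱼ is t steps from an endpoint w. We claim that

$$t\le16B|v-w|^q.\tag{14}$$

This is clear for t ≤ 1. Otherwise choose i with nᵢ < t ≤ nᵢ₊₁. The first nᵢ₊₁ steps from w form a copy of Hᵢ₊₁. The vertex v lies in this copy, in a piece other than the one containing w. From the table, |v−w| ≥ Sᵢ. Now (13) gives (14).

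**Distance between two vertices.** We show by induction that any vertices u,v of Hⱼ₊₁ or Pⱼ are joined along the curve by at most (16B+1)|u−v|^q steps. The corresponding statement for H₀ is immediate. There are three cases.

* *They lie in the same piece.* For a copy of Hⱼ, use the induction hypothesis. On a connector, the number of steps is the integer |u−v|, which is at most |u−v|^q.
* *They lie in consecutive pieces.* These are a copy and a connector meeting at a corner w. The connector extends a side of the square outward, so ⟨u−w, v−w⟩ ≤ 0. Thus |u−w| and |v−w| are both at most |u−v|. Add (14) to the bound for the connector.
* *They lie in nonconsecutive pieces.* The corresponding squares or segments are disjoint products of intervals with endpoints in {0,S,T,W}. Hence |u−v| ≥ min{Sⱼ,gⱼ}. The vertices are joined by at most nⱼ₊₁ steps, using the shorter arc in the case of Pⱼ. Apply (13).

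Finally, take Pⱼ for the least j with 4ʲ ≥ k. It has N = 4nⱼ+4gⱼ vertices, so 4k ≤ N ≤ 2nⱼ₊₁ ≤ 32Bk. Its diameter is at most √2 Sⱼ₊₁. By (12), the q-th power of the diameter is O(k M_q(k)^q). This is O(k M_q(k)²), because M_q(k) ≥ log 2. ∎

### A.4 The hard candidate

Take the polygon of Proposition 7. Put η = 1/(80K) and

$$y_i=x_i+(\tfrac12+\eta)(x_{i+1}-x_i),\qquad b_{ji}=|x_j-y_i|^q.$$

Let γ put mass 1/N on each cell (i,i). We allow a small relative error in the cost, so that one construction serves for all our lower bounds.

**Lemma 10.** *If |Cⱼᵢ − bⱼᵢ| ≤ (η/8) bⱼᵢ for all i,j, then γ is k-stable for C and Δ(γ) ≥ η/4.*

*Proof.* The derivative of t^q on [¼,¾] lies in [¼,2]. Thus bᵢᵢ − bᵢ₊₁,ᵢ = (½+η)^q − (½−η)^q lies in [η/2, 4η]. Both entries are at most 5/8, so

$$\eta/4\ \le\ C_{ii}-C_{i+1,i}\ \le\ 5\eta.\tag{15}$$

Assigning every yᵢ to xᵢ₊₁ shows that Δ ≥ η/4.

Let j ∉ {i,i+1}. By (5), xⱼ is a lattice point different from both ends of the edge containing yᵢ. Hence |xⱼ−yᵢ| ≥ 1, and |xⱼ−xᵢ| ≤ 2|xⱼ−yᵢ|. It follows that bⱼᵢ ≥ 1 and bⱼᵢ ≥ d_N(i,j)/(4K). Therefore

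$$C_{ji}-C_{ii}\ \ge\ \Big(1-\frac\eta8\Big)b_{ji}-\frac58\Big(1+\frac\eta8\Big)\ \ge\ \frac{b_{ji}}4\ \ge\ 5\eta\,d_N(i,j).\tag{16}$$

A cycle of order between 2 and k is a closed walk through distinct indices in ℤ/Nℤ. Its step i → j contributes Cᵢᵢ − Cⱼᵢ to the margin. Let F count the steps of the form i → i+1, and let J be the total cyclic length of the other steps. By (15) and (16), the margin is at most 5η(F−J).

The other steps have total displacement −F modulo N. Since F ≤ k ≤ N/2, the triangle inequality gives J ≥ d_N(F,0) = F. So the margin is not positive. ∎

### A.5 Proof of Theorem 3 and Corollary 4

**Upper bound.** Write r = r(C), and let X and Y be the finite sets of sources and targets. By Proposition 5, it suffices to bound κ_k on X×Y. If r = 0, then κ_k = 0, so assume r > 0.

All exchange prices have the form 2⟨x−x′, y−y′⟩. They are unchanged when we translate X to contain the origin and project Y onto the span of X. This span has dimension one or two. They are also unchanged under (x,y) ↦ (Lx, (Lᵀ)⁻¹y), for an invertible linear map L of the span.

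By John's ellipsoid theorem, we can choose L so that the symmetric convex body conv(X−X) contains the unit ball of the span and lies in the ball of radius √2. Then diam X ≤ √2, and

$$|y-y'|\le\max_{x,x'\in X}\langle x-x',y-y'\rangle\le r/2\qquad(y,y'\in Y).$$

Take any sequence in (3), and let κ be its minimum ratio. The points z_t = x_t + 2y_t/r have diameter less than 3. The inequality |u+v|² ≥ 4⟨u,v⟩ gives

$$|z_t-z_s|^2\ \ge\ \frac{4\sigma_{st}}r\ \ge\ \frac{4\kappa}r(t-s)\qquad(s<t).$$

By (10), κ ≲ r/(k log² k). This proves (1). The statement about permutations follows from the end of A.2.

**Lower bound.** Apply Lemma 10 with q = 2 and C = b. The gap is at least the absolute constant η/4. All points lie in the convex hull of the polygon, so r(C) ≲ k log² k by (5). Also r(C) > 0, since otherwise every coupling would be optimal. This proves (2).

**Corollary 4.** Put k_ε = 1/(ε log²(1/ε)), so that log k_ε ∼ log(1/ε).

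If k is a sufficiently large constant multiple of k_ε, then A/(k log² k) ≤ ε/2. By (1), G_k ≥ Δ/2 > 0, and hence ℓ₀⁻ ≤ 2k. This gives all three upper bounds.

If k is a sufficiently small constant multiple of k_ε, the candidate γ in (2) has Δ ≥ 2ε r(C), ℓ₀⁻ > 2k and G_k = 0. This gives the first two lower bounds.

For the third, take the full-support plan γ_α = (1−α)γ + α μ⊗ν. Its gap is at least (1−α)Δ(γ). Any cycle of order at most k with positive margin contains an off-diagonal cell, and those cells have total mass at most α. The margins are bounded independently of α, so G_k(γ_α) → 0 as α → 0. For small α, we therefore have Δ(γ_α) ≥ ε r(C) and G_k(γ_α) < Δ(γ_α)/2. ∎

### A.6 Proof of Theorem 8

**A common estimate.** Suppose the sources range over the unit disc. Suppose also that for every (x,y) there is a vector v with |v| ≤ L such that, for all sources x′,

$$c(x',y)\le c(x,y)+\langle v,x'-x\rangle+L|x'-x|^2+\xi.\tag{17}$$

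Given pairs (x_t,y_t) with vectors v_t, set z_t = 3x_t − v_t/L. Then |z_t| ≤ 4. Adding two instances of (17) gives

$$\sigma_{st}\le L\Big\langle x_t-x_s,\ 2(x_t-x_s)-\frac{v_t-v_s}L\Big\rangle+2\xi\ \le\ \frac L4|z_t-z_s|^2+2\xi.\tag{18}$$

By Proposition 5, each upper bound reduces to bounding the minimum ratio κ of an arbitrary sequence in (3). We may assume κ > 0.

**Upper bound for p ≥ 2.** The cost is C², so (17) holds with ξ = 0 and with L locally bounded in p. By (18) and (10), κ ≲ 1/(k log² k).

**Upper bound on surfaces.** On a closed smooth manifold, the functions d(·,y)² are Lipschitz and semiconcave in local charts, uniformly in y (Villani, 2009, Chapter 10). Cover the surface by a finite number J of coordinate discs on which (17) holds with ξ = 0.

One disc contains at least (k+1)/J of the sources x_t. Keep these pairs and renumber them in their original order. Index differences can only decrease, so σ_st ≥ κ(t−s) remains true. For k ≥ 2J, the bound follows from (18) and (10). For smaller k, it follows from the boundedness of the cost.

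**Upper bound for 1 < p < 2.** The map u ↦ |u|^(p−2)u is (p−1)-Hölder with constant at most 2. Hence the first-order Taylor remainder of |·|ᵖ at an increment h is at most 2|h|ᵖ.

Put N = min{k, ⌊exp(1/(2−p))⌋}. Then N ≥ 2 and log N ≍ M_p(k). Considering the cases |h| ≤ N⁻² and |h| > N⁻² separately gives

$$|h|^p\le N^{-2}+e^2|h|^2.$$

So (17) holds with L = 15 and ξ = 2N⁻².

Keep the pairs with indices 0, b, 2b,…,Nb, where b = ⌊k/N⌋ ≥ k/(2N), and renumber them 0,…,N. By (18),

$$\kappa b\,(t-s)\le\tfrac{15}4|z_t-z_s|^2+4N^{-2}\qquad(s<t).$$

If κb ≤ 8N⁻², then κ ≤ 16/(kN). Otherwise |z_t−z_s|² ≥ (2κb/15)(t−s), and (10) applies. In both cases, κ ≲ 1/(k log² N). Since 1/M_p(k) ≍ (2−p) + 1/log k, this is the upper bound in (6).

**Lower bound for 1 < p < 2.** Use Lemma 10 with q = p, and shrink the instance into the unit disc. By (5), its gap is Ω(1/(k M_p(k)²)).

**Lower bound for p ≥ 2.** Use the points of A.4 with q = 2, translated so that x₀ = 0. Let D ≲ √k log k be their diameter.

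Let h(u) = |u|ᵖ and v = (½,0). The Hessian of h at v is positive definite. So there is an invertible matrix T with

$$h(v+Tu)=h(v)+\langle\nabla h(v),Tu\rangle+(1+o(1))|u|^2\qquad(u\to0),$$

locally uniformly in p. Place the sources at v+λTxⱼ and the targets at λTyᵢ, where λ = λ₀/D.

The constant and linear terms of the cost are a sum of a function of j and a function of i. They affect neither margins nor gaps. For a sufficiently small constant λ₀, all points lie in the unit disc, and the remaining cost divided by λ² satisfies the hypothesis of Lemma 10. The candidate is therefore k-stable, with gap at least λ²η/4 ≳ 1/(k log² k).

**Lower bound on surfaces.** In normal coordinates on a shrinking ball, d(x,y)²/|x−y|² tends to 1 uniformly over x ≠ y. Place the same configuration, scaled by λ₀/D, in a sufficiently small fixed ball. Lemma 10 again gives a k-stable candidate with gap Ω(1/(k log² k)). ∎

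### A.7 Proof of Corollary 9

**Part 1.** Rescale an embedding of distortion D so that |s−t|^θ ≤ |z(s)−z(t)| ≤ D|s−t|^θ. The points z(0),…,z(N) satisfy the hypothesis of Theorem 6. Hence

$$DN^\theta\ge10^{-4}\sqrt N\log(2N).$$

Take N = ⌊exp(1/(2θ−1))⌋. Then N^(θ−1/2) ≤ √e and log(2N) ≥ 1/(2θ−1). Thus D ≥ 10⁻⁴/(√e (2θ−1)).

**Part 2.** If ∇F is 1-Lipschitz, any two critical points z,z′ satisfy |F(z)−F(z′)| ≤ ½|z−z′|². Given N+1 critical values that are ε-separated, list corresponding critical points in increasing order of value. Then |zᵢ−zⱼ|² ≥ 2ε|i−j|. By (10), N log²(2N) ≲ 1/ε, which is the upper bound.

For sharpness, we use the following case of Whitney's extension theorem (Stein, 1970, Chapter VI). Bounded data on a closed planar set with |F(z)−F(z′)| ≤ |z−z′|² extend to a function whose gradient vanishes on that set and is O(1)-Lipschitz.

Take the vertices x₀,…,x_k from Proposition 7 with q = 2. Put zᵢ = √(Kε)(xᵢ−x₀) and F(zᵢ) = εi. By (5), these data satisfy the required inequality. The points lie in the open unit disc, and the values lie in [0,1], when k is a sufficiently small constant multiple of 1/(ε log²(1/ε)). Dividing the extension by an absolute constant, and rescaling ε accordingly, completes the proof. ∎
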